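# The Price of Persistent Label Noise in Active Learning over Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The $HS^2$ scheme learns a hypergraph cut $C$ from pairwise queries whose errors persist under repetition. Its authors set aside the analogous pointwise oracle, since some labels can then never be corrected. We ask how many pointwise queries are needed to learn everything that this oracle can reveal. With $k$ classes, noise rate $p$ and $\nu=\min(|C|,|\partial C|)$, the worst-case answer is

$$\exp\Big((1+o(1))\frac{p\,\nu}{\mathrm e\,(k-1)}\Big)\qquad(p\to0),$$

up to factors polynomial in $|\partial C|$ and $\log n$. For fixed $k$, the exponent is $\Theta(p\nu)$ for all $p<1/2$. The upper bound holds on every hypergraph, and its learner labels every unqueried node correctly. The lower bound holds on well-clustered graphs, where noisy pairwise queries are exponentially more efficient than noisy pointwise ones.

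## 1 Introduction

In graph-based active learning, a learner knows a graph and pays for each node label that it requests. If the classes form large connected pieces, binary search finds the cut between them with a number of queries almost linear in its size. Afshani et al. [1] proved a bound of this kind, and the $S^2$ algorithm of Dasarathy, Nowak and Zhu [2] improved it for clustered cuts. Chien, Zhou and Li [3] extended $S^2$ to hypergraphs and identified $\min(|C|,|\partial C|)$ as the governing parameter.

Noise is handled in [2] by repeating each query. It is argued in [3] that a realistic oracle repeats its mistakes, and such *persistent* noise is shown there to cost only a logarithmic factor for pairwise queries. For pointwise queries, Remark 2.1 of [3] observes that exact recovery becomes impossible. Still, the $n$ noisy labels together determine all but a few true labels. Can a learner obtain this information with about as many queries as $HS^2$ uses?

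Existing general results do not settle this. Golovin, Krause and Ray [4] approximate the best Bayesian policy under persistent noise, but do not determine its cost. The upper bounds of Hanneke and Yang [5] for bounded noise are governed by the star number of the class. For cuts, this number can be exponential in the cut size, and it does not decrease with $p$.

Our contributions are as follows. First, we give an upper bound whose exponent is proportional to $p$, with no restriction on degrees or clusteredness. Second, we give a lower bound that matches this exponent, including its leading constant as $p\to0$. Polynomial query complexity therefore survives exactly while $p=O(\log\nu/\nu)$. Third, we deduce that persistent noise makes the pointwise oracle exponentially weaker than the pairwise one, although it is the stronger oracle without noise.

Section 2 states the problem. Section 3 presents the learner and the upper bound, and Section 4 presents the lower bound and compares the oracles. The full proofs of the theorems are in the supplement.

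## 2 Problem formulations

Let $G=(V,E)$ be a hypergraph on $n$ nodes and let $f:V\to[k]$, where $k\ge2$. The *cut set* $C(f)$ consists of the hyperedges on which $f$ is not constant, and its *boundary* $\partial C(f)$ is their union. The labeling is *$\beta$-balanced* if every component of $G-C(f)$ has at least $\beta n$ nodes.

The *clique expansion* $G^{(ce)}$ is the simple graph that joins two nodes when they share a hyperedge. We write $N[x]$ for the closed neighborhood of $x$ in $G^{(ce)}$, and $G_f^{(ce)}$ for the clique expansion of $G-C(f)$. Nodes and hyperedges carry fixed orders, to which the word "first" refers.

The learner knows $G$, and knows that $f$ lies in the class

$$\mathcal H=\{f:\ f\text{ is }\beta\text{-balanced},\ |C(f)|\le c,\ |\partial C(f)|\le b\},$$

where $c,b$ are positive integers. Put $\nu=\min(c,b)$.

Fix a known $p\in(0,1/2)$ and put $q=p/(k-1)$. Independently for each node $v$, a noisy label $y(v)$ is drawn once. It equals $f(v)$ with probability $1-p$ and each other label with probability $q$. Every query to $v$ returns $y(v)$.

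Given a confidence parameter $\delta\in(0,1)$, define

$$\delta_0=\frac{\delta}{8k},\qquad H=\Big(2\nu+\frac1\beta\Big)\ln(nk),\qquad \Lambda=\Big\lceil\frac{2(H+\ln(2/\delta_0))}{(1-2p)^2}\Big\rceil .$$

**Definition 2.1 (Recovery).** A learner *recovers* $f$ if its output $\hat f$ is correct at every unqueried node and wrong at no more than $\Lambda$ queried nodes.

A learner that recovers $f$ has almost nothing to gain from further queries.

**Proposition 2.2.** A learner that recovers $f$ with probability at least $1-\delta$ can, without more queries, produce a vector whose law is within total variation distance $\delta$ of the law of $y$.

*Proof.* Keep the answers received, and apply simulated noise to $\hat f$ at the other nodes. Given $f$, the answers and the learner's coins, the unqueried entries of $y$ are independent noisy copies of $f$. So the two conditional laws coincide whenever $f$ is recovered. ∎

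Such a learner can thus imitate any estimator that reads all $n$ noisy labels.

## 3 Learning with a noisy pointwise oracle

The learner is uncertainty sampling [6] with an exact posterior.

> **Algorithm 1**
>
> **Input:** a prior on $\mathcal H$, a threshold $\eta$, a budget $\mathcal Q$.
>
> **Output:** a labeling $\hat f$.
>
> 1. Let $g(v)$ denote the most likely label of $v$ under the current posterior.
> 2. While the budget permits and some unqueried $v$ has posterior probability $\mathbb P(f(v)\ne g(v))>\eta$, query the first such $v$ and update the posterior.
> 3. Draw $f'$ from the posterior. Return $g$ on the unqueried nodes and $f'$ on the queried nodes.

To state its query complexity, define

$$w=\Big\lceil\frac1\beta\ln\frac1{\beta\delta_0}\Big\rceil,\qquad J=\Big\lceil\log_2\frac n{\delta_0}\Big\rceil,\qquad M=w+(J+1)b+\Lambda+\frac1{\delta_0}.$$

For fixed $k,\beta,\delta$ and $p\le1/4$, we have $M=O(b\log n)$.

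**Theorem 3.1.** On every hypergraph, some randomized learner recovers each $f\in\mathcal H$ with probability at least $1-\delta$ using at most $\mathcal Q$ queries, in each of the following cases.

(a) For every $p<1/2$,
$$\mathcal Q=\Lambda w\,\delta_0^{-2}\,(\nu+1)4^{\nu+1}.$$

(b) For every $\varepsilon\in(0,1]$ and $p\le p_0$, where $p_0>0$ depends only on $\varepsilon$ and $k$,
$$\mathcal Q=\frac4\varepsilon\,M^{27}\exp\Big((1+\varepsilon)\frac{q\nu}{\mathrm e}\Big).$$

*Proof (sketch).* Every query yields information of order $\eta$, so the loop makes at most $\Lambda/\eta$ queries on average. Afterwards each unqueried node is wrong with probability at most $\eta$. A union bound over all nodes would require $\eta<1/n$. Instead we construct, for the analysis only, a small *test set* that is likely to contain an error whenever one exists. The minimax theorem then removes the prior.

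For (a), the test set comes from important cuts. For (b), we start near the boundaries of posterior samples and follow trails of nodes whose noisy labels contradict the sample. Suppose that a true trail passes through $\ell$ nodes, with $d$ possible continuations at each. It spends about $d\ell\le\nu$ cut hyperedges, while noise creates about $(dq)^\ell$ imitations. This count is largest at $d=\mathrm e/q$, which explains the exponent.

The main difficulty is that the location of an error depends on the noise, so the noise around it may be atypical. A random walk argument lets us start the trail at one of the at most $b$ nodes of $\partial C(f)$, which do not depend on the noise. ∎

**Remark 3.1.** Part (b) is the main result. Part (a) combines the star-number argument of [5] with the anti-isolation argument of parameterized complexity [7, 8]. The trail weights in (b) are in the spirit of Fano's sequential decoding metric [9], and the accept/reject branching resembles the enumeration of connected sets with small boundary in [10].

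## 4 A matching lower bound

The hard instance plants a path in a noisy tree, a model studied for detection by Arias-Castro et al. [11]. On a graph with two label components, the distance between two cut edges is defined in [2, 3] as one plus the distances in $G-C$ between their like-labeled ends. The cut is *$\kappa$-clustered* if steps of distance at most $\kappa$ connect all cut edges.

**Theorem 4.1.** Let $p<1/2$ and suppose that $\ell=\lfloor q\nu/\mathrm e\rfloor\ge1$. For every integer $s\ge3$ there are a graph with $n\le3\mathrm e^\nu s$ nodes and a family of labelings with the following properties.

1. Each labeling has two components, is $\frac14$-balanced and $4$-clustered, and satisfies $|C|,|\partial C|\le\nu$.
2. If a learner with budget $\mathcal Q$ mislabels fewer than $s$ nodes with probability at least $1-\delta$ on every labeling of the family, then
$$\mathcal Q\ge(1-\delta)\,\mathrm e^{\lfloor q\nu/\mathrm e\rfloor}-1.$$

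The bound therefore holds even if a fraction of errors independent of $n$ is allowed.

To compare the theorems, fix $k$ and $\beta=\delta=1/4$. Let $\mathcal Q_p(\nu)$ be the worst-case query complexity of recovery over instances with $\min(c,b)=\nu$ and $b,\ln n\le\nu^2$. Any larger fixed power of $\nu$ would serve equally well.

**Corollary 4.2.** For each fixed $p<1/2$,

$$\frac{p}{\mathrm e(k-1)}\le\liminf_{\nu\to\infty}\frac{\ln\mathcal Q_p(\nu)}\nu\le\limsup_{\nu\to\infty}\frac{\ln\mathcal Q_p(\nu)}\nu\le\min\Big\{\ln4,\ \frac{(1+o(1))\,p}{\mathrm e(k-1)}\Big\},$$

where $o(1)$ vanishes as $p\to0$. If $p=p(\nu)\le1/4$, then $\mathcal Q_p(\nu)$ is polynomially bounded if and only if $p=O(\log\nu/\nu)$.

*Proof.* In this range $\Lambda$, $w$ and $M$ are polynomial in $\nu$. Apply Theorem 3.1, and apply Theorem 4.1 with $s=\lceil\mathrm e^\nu\rceil$, which exceeds $\Lambda$ for large $\nu$. ∎

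### 4.1 Comparison with the pairwise oracle

Fix $k=2$, $p$ and $\delta$, and take the graphs of Theorem 4.1 with $s=\lceil\mathrm e^\nu\rceil$. They have $\log n=O(\nu)$ and $\kappa=4$. The query complexities on these same instances are as follows.

| Oracle | Queries | Source |
|---|---|---|
| Pointwise, noiseless | $O(\nu)$ | [2] |
| Pointwise, fresh noise | $O(\nu\log\nu)$ | [2] with majority votes |
| Pairwise, persistent noise | $O(\nu\log\nu)$ | [3, Theorem 4.2] |
| Pointwise, persistent noise | $\mathrm e^{\Theta(\nu)}$ | Theorems 3.1 and 4.1 |

A pairwise oracle can examine one node repeatedly by changing its partner. A pointwise oracle gets a single look, and each misleading answer opens a false branch.

**Remark 4.1.** As in [3], our results concern queries only, and we do not claim that the learner is computationally efficient. We have not optimized the polynomial factors. For $p$ bounded away from zero, we determine the exponent only up to a constant factor.

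## 5 Supplementary material

### 5.1 Proof of Theorem 3.1

We first note that $\ln|\mathcal H|\le H$. List two differently labeled nodes from each cut hyperedge and one node from each component, together with their labels. The list has at most $\min(2c,b)+1/\beta$ distinct entries. It determines $C(f)$, and hence $f$.

Fix any prior on $\mathcal H$, draw $f$ from it, and run Algorithm 1 without a budget. Let $L$ be the final set of queried nodes and let $U=V\setminus L$. The *transcript* is the sequence of queries and answers.

**Lemma 5.1.** $\mathbb E|L|\le\Lambda/\eta$.

*Proof.* Suppose that $v$ is queried when $f(v)$ has posterior law $(\mu_a)$. Conditioning on $f(v)=a$ raises the probability of $y(v)=a$ by $(1-\mu_a)(1-p-q)$. By Pinsker's inequality, the answer carries information at least
$$2(1-2p)^2\sum_a\mu_a(1-\mu_a)^2\ge(1-2p)^2\eta/2$$
about $f$. The last step holds because the labels other than $g(v)$ each have $\mu_a\le1/2$ and have total mass above $\eta$. By the chain rule, $(1-2p)^2\eta\,\mathbb E|L|/2\le H$. ∎

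**Lemma 5.2.** With probability at least $1-\delta_0$, a posterior sample $f'$ differs from $f$ on at most $\Lambda$ nodes of $L$.

*Proof.* Condition on $f$ and fix $f''\in\mathcal H$. Let $\xi_v=\sqrt{p/(1-p)}$ if $y(v)=f(v)$, and $\xi_v=\sqrt{(1-p)/p}$ otherwise. Its mean is
$$\rho=2\sqrt{p(1-p)}\le \mathrm e^{-(1-2p)^2/2}.$$
The product of $\xi_v/\rho$ over the queried nodes with $f''(v)\ne f(v)$ is a martingale of mean one.

Suppose that there are more than $\Lambda$ such nodes, and that $f''$ agrees with $y$ on $L$ at least as often as $f$ does. Then the product is at least $\rho^{-\Lambda}$. So this happens for some $f''$ with probability at most $\mathrm e^H\rho^\Lambda\le\delta_0/2$.

Given the transcript, $f$ and $f'$ are exchangeable, and one of them agrees with $y$ on $L$ at least as often as the other. Doubling the bound proves the lemma. ∎

Fix a label $a$ and define
$$A=f^{-1}(a),\qquad Z=\{v\in U:g(v)\ne a\}.$$
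Given the transcript, each node of $Z$ lies in $A$ with probability at most $\eta$. In case (b), put $\gamma=(1+\varepsilon)q/\mathrm e$.

**Lemma 5.3.** We have $\mathbb P(A\cap Z\neq\emptyset)\le7\delta_0$ in each of the following cases:

(a) $\eta=\delta_0/\big(w(\nu+1)4^{\nu+1}\big)$;

(b) $p\le p_0(\varepsilon,k)$ and $\eta=\frac\varepsilon4M^{-25}\mathrm e^{-\gamma\nu}$.

We prove this in Sections 5.2–5.4. Summing over $a$ shows that $g=f$ on $U$ except with probability $7k\delta_0$. In both cases $\mathcal Q\ge\Lambda/(\eta\delta_0)$, so by Lemma 5.1 the budget is exceeded with probability at most $\delta_0$. Together with Lemma 5.2, the failure probability is at most $(7k+2)\delta_0\le\delta$.

This holds for every prior. There are finitely many labelings and finitely many deterministic learners with budget $\mathcal Q$. The minimax theorem therefore gives a randomized learner whose failure probability is at most $\delta$ for every $f\in\mathcal H$. ∎

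### 5.2 Proof of Lemma 5.3(a)

Let $W$ consist of $w$ uniform nodes, drawn independently of each other and of everything else. As in [2], call $W$ a *witness* if it meets every component of $G-C(f)$. This fails with probability at most $\beta^{-1}(1-\beta)^w\le\delta_0$.

We use the following known fact [7]. In a digraph, an inclusion-minimal source–sink arc cut is *important* if no cut of at most its size leaves a strict superset of vertices reachable from the source. There are at most $4^r$ important cuts of size at most $r$.

Build a digraph with an arc $v^-\to v^+$ for each node, an arc $e^-\to e^+$ for each hyperedge, and arcs $v^+\to e^-$ and $e^+\to v^-$ whenever $v\in e$. Given $t\in V$ and $f'\in\mathcal H$, delete at most $\nu$ arcs as follows.

- If $c\le b$, delete $e^-\to e^+$ for all $e\in C(f')$.
- Otherwise, delete $v^-\to v^+$ for all $v\in\partial C(f')$ with $f'(v)\ne f'(t)$.

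Let $K_t(f')$ be the set of $v$ for which $v^+$ remains reachable from $t^+$. It contains the component of $t$ in $G-C(f')$, and $f'$ is constant on it.

Let $T_t\subseteq Z$ be an inclusion-minimal set that meets every $K_t(f')$ that meets $Z$. Add a sink, with an arc to it from $z^+$ for each $z\in T_t$. By minimality, each $z\in T_t$ has some $f'$ with $K_t(f')\cap T_t=\{z\}$. Hence some cut of size at most $\nu+1$ separates $t^+$ from the sink and leaves $z^+$ reachable.

Among such cuts, choose one with a maximal reachable set, and subject to that with the fewest arcs. It is important, and it contains the sink arc of $z$. Therefore $|T_t|\le(\nu+1)4^{\nu+1}$.

If $W$ is a witness and $A$ meets $Z$, then $A$ meets $T=\bigcup_{t\in W}T_t$. Since $T$ depends only on $W$ and the transcript, $A$ meets $T$ with probability at most $\eta w(\nu+1)4^{\nu+1}=\delta_0$. ∎

### 5.3 Trails

Let $E^*=E$ if $c\le b$, and let $E^*$ be the edge set of $G^{(ce)}$ otherwise.

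**Definition 5.4 (Trail).** Begin with a root $x_0$ as the current node, and with $S=\{x_0\}$. A *round* examines, in order, each $e\in E^*$ that contains the current node and has not been rejected before.

- If $e\subseteq S$, nothing happens.
- If $|e\setminus S|=1$, the missing node is added to $S$.
- If $|e\setminus S|\ge2$, we either *reject* $e$ or *accept* it. Accepting adds the nodes of $e\setminus S$ to $S$ and *declares* them.

At the end of the round, one node added during that round is chosen. It is declared, if it was not already, and becomes the current node.

A *trail* is a sequence of choices making up zero or more complete rounds. Its *end* is the last current node, and its *support* is $S\setminus\{x_0\}$.

Declaring a node amounts to guessing that its label is $a$. Put $\alpha=1+\varepsilon/8$ and $\zeta=\mathrm e^{-\gamma}$, and define
$$\varphi(a)=\psi(a)=\alpha,\qquad \varphi(a')=q^{3/2},\quad\psi(a')=\zeta\quad(a'\ne a).$$
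If a trail $\sigma$ has $r$ rejections, its *weight* under a label vector $y'$ is
$$\mathrm{wt}_{y'}(\sigma)=\zeta^r\prod_{v\text{ declared}}\varphi(y'(v))\prod_{v\text{ undeclared}}\psi(y'(v)),$$
where both products run over the support. Its *nominal weight* is obtained by replacing $\varphi$ and $\psi$ with the constants
$$\bar\varphi=q\alpha+(1-q)q^{3/2},\qquad\bar\psi=q\alpha+(1-q)\zeta .$$
This is its expected weight when no node of the support has true label $a$.

**Lemma 5.5.** There is $p_0(\varepsilon,k)>0$ such that the following hold for $p\le p_0$.

(i) The nominal weights of all trails with a given root sum to at most $4/\varepsilon$.

(ii) Fix $f\in\mathcal H$ and a path $x_0,\dots,x_t$ of $G_f^{(ce)}$ inside $A$. These determine a trail $\sigma$ with root $x_0$, end $x_t$ and support inside $\bigcup_{i<t}N[x_i]$, such that for every $y'$,
$$\mathrm{wt}_{y'}(\sigma)\ge\zeta^\nu\,\Phi_{y'}(\sigma),\qquad\text{where }\ \Phi_{y'}(\sigma)=\prod_{v\in\operatorname{supp}(\sigma)\cap A}\varphi(y'(v)).$$
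Moreover, $\mathbb P(\Phi_y(\sigma)<\tau\mid f)\le\sqrt\tau$ for all $\tau>0$.

*Proof.* All asymptotics are as $p\to0$ with $\varepsilon,k$ fixed, and none depends on $G$.

(i) We have
$$\bar\varphi=(\alpha+o(1))q,\qquad 1-\bar\psi=\Big(\frac{1+\varepsilon}{\mathrm e}-\frac\varepsilon8+o(1)\Big)q,\qquad \omega:=\frac{\bar\varphi}{\sqrt{1-\zeta}}=O(\sqrt q).$$
So we may assume $\bar\psi<1$ and $\omega<1$.

Consider one round from any state. Suppose that a sequence of decisions has $r$ rejections and $j$ acceptances, adds $t\ge2j$ nodes by acceptance, and adds $s$ nodes singly. Summed over the choice of the next current node, its factor in the nominal weight is
$$\zeta^r\bar\varphi^{\,t}\big(s\bar\varphi\bar\psi^{s-1}+t\bar\psi^s\big)\le\zeta^r(1-\zeta)^j\big(s\bar\varphi\bar\psi^{s-1}+t\omega^t\big).$$
The decision sequences are the leaves of a finite full binary tree, so the numbers $\zeta^r(1-\zeta)^j$ sum to one. Also $s\bar\psi^s\le1/(\mathrm e(1-\bar\psi))$ and $\sup_t t\omega^t=o(1)$. For small $p$, one round therefore multiplies the total nominal weight by at most
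$$\frac{\bar\varphi}{\mathrm e\,\bar\psi(1-\bar\psi)}+o(1)\le\frac{1+\varepsilon/8}{1+5\varepsilon/8}+o(1)\le1-\frac\varepsilon4 .$$
Summing over the number of rounds gives (i).

(ii) Whenever there is a choice, accept $e$ exactly when it is uncut. After a round at $x_i$ with $i<t$, move to the node $x_j\in S$ of largest index. By induction, no path node beyond $x_i$ was in $S$ before this round. After the round, $x_{i+1}$ is in $S$. So $j>i$ and the move is legal. All declared nodes lie in $A$.

We claim that $r+|S\setminus A|\le\nu$. If $c\le b$, each rejection and each node of $S\setminus A$ comes from a different cut hyperedge. Otherwise $r=0$ and $S\setminus A\subseteq\partial C(f)$.

For small $p$ we have $\psi\ge\varphi$, and always $\psi\ge\zeta$. This gives the bound on the weight. Finally, for $v\in A$ and small $p$,
$$\mathbb E\,\varphi(y(v))^{-1/2}\le\alpha^{-1/2}+(k-1)q^{1/4}\le1.$$
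The trail does not depend on $y$, so $\mathbb E\,\Phi_y(\sigma)^{-1/2}\le1$. Markov's inequality completes the proof. ∎

### 5.4 Proof of Lemma 5.3(b)

Let $W$ be as in Section 5.2. Given the transcript, draw $(f_1,y_1),\dots,(f_J,y_J)$ independently from the conditional law of $(f,y)$. Each pair has the same unconditional law as $(f,y)$, and $y_j=y$ on $L$. Put
$$B_j=W\cup\partial C(f_j),\qquad B=\bigcup_jB_j,\qquad R=\bigcup_jf_j^{-1}(a),\qquad Y=(A\setminus R)\cap L,$$
and let $\tau=M^{-14}$. All random walks below are simple random walks, which stay put at isolated nodes.

**The test set.** Say that $v$ is *near* $x$ if, with probability at least $M^{-5}$, it is among the first $\Lambda+1$ distinct nodes of the walk on $G^{(ce)}$ from $x$. At most $M^6$ nodes are near $x$, and $x$ is one of them.

Let $X$ be the set of ends of trails $\sigma$ for which, for some $j$:

- the root is near a node of $B_j$;
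- the support avoids $f_j^{-1}(a)$;
- $\mathrm{wt}_{y_j}(\sigma)\ge\tau\zeta^\nu$.

Trails with zero rounds have weight one, so $X$ contains every node near $B$.

The first two conditions depend only on $f_j$ and $W$. Given these, a trail that satisfies both has expected weight equal to its nominal weight. Lemma 5.5(i) and Markov's inequality give
$$\mathbb E|X|\le J(w+b)\,M^6\cdot\frac4\varepsilon\cdot\tau^{-1}\zeta^{-\nu}\le\frac4\varepsilon M^{22}\mathrm e^{\gamma\nu}.$$

For each $x\in X$, place the first $b+1$ nodes of $N[x]\cap Z$ in $T$, or all of them if there are fewer. Given the transcript, $T$ is independent of $f$. Hence
$$\mathbb P(A\cap T\ne\emptyset)\le\eta\,(b+1)\,\mathbb E|X|\le\delta_0. \tag{1}$$

Define
$$\Gamma=\{x\in A:\ N[x]\cap A\cap Z\ne\emptyset\}.$$
If $x\in X\cap\Gamma$, then $A$ meets $T$. Indeed, either $T$ contains all of $N[x]\cap Z$, or it contains a node of $N[x]\setminus\partial C(f)$, which has the same label as $x$.

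**Five likely events.** Consider a trajectory of the walk on $G_f^{(ce)}$ from a node $u\in A\cap\partial C(f)$. For each $t\le\Lambda$, stop it at its $t$-th distinct node, if there is one, and erase its loops. Lemma 5.5(ii) assigns a trail $\sigma$ to the resulting path. Call the trajectory *bad* if $\Phi_y(\sigma)<\tau$ for one of these trails. Let $\theta_u$ be the probability, given $(f,y)$, that the trajectory is bad.

Each of the following events fails with probability at most $\delta_0$.

- **(E1)** $W$ is a witness.
- **(E2)** $U\setminus Z\subseteq R$. The failure probability is at most $n\eta^J\le n2^{-J}$.
- **(E3)** If $A\cap Z\neq\emptyset$, its first node $z$ is outside $R$. The failure probability is at most $J\eta$.
- **(E4)** $|Y|\le\Lambda$. This follows from Lemma 5.2 applied to $f_1$.
- **(E5)** $\theta_u<M^{-4}$ for all $u\in A\cap\partial C(f)$. Given $f$, the trajectory is independent of $y$, so $\mathbb E\sum_u\theta_u\le b\Lambda\sqrt\tau\le M^{-5}$. Now apply Markov's inequality.

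We show that (E1)–(E5) and $A\cap Z\ne\emptyset$ imply $X\cap\Gamma\ne\emptyset$. Together with (1), this proves the lemma. Suppose instead that $X\cap\Gamma=\emptyset$. In particular, $B\cap\Gamma=\emptyset$.

**Step 1: the region around an error.** Since $z\in\Gamma$, we have $z\notin B$. Let $K\subseteq A$ be the component of $z$ in $G_f^{(ce)}-B$. No node of $K$ lies in any $\partial C(f_j)$, so each $f_j$ is constant on $N[K]=\bigcup_{x\in K}N[x]$. By (E3),
$$N[K]\cap R=\emptyset. \tag{2}$$
By (E2) and the definition of $\Gamma$,
$$(N[x]\cap A)\setminus R\subseteq Y\qquad\text{for every }x\in A\setminus\Gamma. \tag{3}$$
In particular $K\setminus\Gamma\subseteq Y$, so $|K\setminus\Gamma|\le\Lambda$.

**Step 2: a good entrance.** Let $h(x)$ be the probability that the walk on $G_f^{(ce)}$ from $x$ visits $\Gamma$ before $B$, counting time zero. An *entrance* is an edge $x_0x_1$ of $G_f^{(ce)}$ with $x_0\in B$ and $x_1\in K$. Entrances exist by (E1). We claim that some entrance has
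$$h(x_1)\ge M^{-3}.$$

This is immediate if an entrance has $x_1\in\Gamma$. Otherwise there are at most $\Lambda|B|\le M^2$ entrances. Give unit resistance to each edge of $G_f^{(ce)}$ that meets $K$. Hold $K\cap\Gamma$ at voltage one and $B$ at voltage zero. The voltage is then $h$, and the total current is the sum of $h(x_1)$ over all entrances.

A shortest path in this network from $K\cap\Gamma$ to $B$ has at most $\Lambda+1\le M$ edges. By Rayleigh monotonicity, the current is at least $1/M$. This proves the claim.

Fix such an entrance. We have $x_0\in A\setminus\Gamma$, and $x_0\notin R$ by (2). In $G^{(ce)}$, a neighbor of $x_0$ that lies in $R$ belongs to $B$. A neighbor outside $A$ belongs to $\partial C(f)$. All other neighbors belong to $Y$, by (3). Hence $x_0$ has degree at most $|B|+b+\Lambda\le M$ in $G^{(ce)}$.

**Step 3: reaching the true boundary.** Run the walk on $G_f^{(ce)}$ from $x_1$ until it first lies in $B\cup\Gamma\cup\partial C(f)$. Let $\pi(u)$ be the probability that it stops at $u$. If it stops in $K$, then by (2) and (3) every node that it visited, including the last, lies in $Y$.

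By the strong Markov property, $h(x_1)=\sum_{u\in K}\pi(u)h(u)$. This sum has at most $\Lambda$ nonzero terms, so some $u\in K$ satisfies
$$\pi(u)h(u)\ge M^{-4}.$$

Nodes outside $\partial C(f)$ have the same neighbors in $G_f^{(ce)}$ and in $G^{(ce)}$. So the walk on $G^{(ce)}$ from $x_0$ steps to $x_1$ and then reaches $u$ within $Y$ with probability at least $\pi(u)/M\ge M^{-5}$. Thus $u$ is near $x_0$, which gives $u\in X$ and hence $u\notin\Gamma$. It follows that $u\in A\cap\partial C(f)$, with $h(u)\ge M^{-4}$.

**Step 4: following the trail.** By (E5), $h(u)>\theta_u$. So some trajectory from $u$ is not bad and visits $\Gamma$ before $B$. Let $v$ be its first node in $\Gamma$. By (2) and (3), all its nodes up to $v$ lie in $Y$. Hence $v$ is its $t$-th distinct node for some $t\le\Lambda$.

Let $\sigma$ be the corresponding trail from $u$ to $v$. Its support lies in $N[K\setminus\Gamma]$, so it avoids $R$ by (2). By (3), its support nodes in $A$ have all been queried, so every $y_j$ agrees with $y$ on them. Choose $j$ with $x_0\in B_j$. Lemma 5.5(ii) gives
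$$\mathrm{wt}_{y_j}(\sigma)\ge\zeta^\nu\Phi_{y_j}(\sigma)=\zeta^\nu\Phi_y(\sigma)\ge\tau\zeta^\nu .$$
Therefore $v\in X\cap\Gamma$, a contradiction. ∎

### 5.5 Proof of Theorem 4.1

Let $d=\lceil\mathrm e(1-p)/q\rceil$. Then $3\le d\le\mathrm e/q-\mathrm e+1$, so $\ell d\le\nu-(\mathrm e-1)$. As $\ell d$ is an integer, $\ell d+2\le\nu$.

Take the complete $d$-ary tree of depth $\ell$, which has $D=d^\ell\le\mathrm e^\nu$ leaves. Add a hub adjacent to every tree node except the root. Attach $s$ pendant nodes to each leaf and $Ds$ pendant nodes to the root. Then $n\le2Ds+2D\le8Ds/3$.

For a leaf $x$, let $f_x$ give label 1 to the path from the root to $x$ and to the pendant nodes at both ends of that path. All other nodes get label 2.

**The parameters.** Both classes are connected, and each has at least $(D-1)s\ge n/4$ nodes. We have $|C|=\ell(d-1)+\ell=\ell d$ and $|\partial C|=\ell d+2$. Every path node meets a cut edge, and any two boundary nodes of label 2 are within distance two through the hub. Hence the cut is $4$-clustered.

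**The query bound.** Say that the learner *names* $x$ if its output differs from $f_x$ on fewer than $s$ nodes. Distinct labelings of the family differ on at least $2s$ nodes, so at most one leaf is named. Let $\mathcal E_x$ be the event that the learner names $x$ or queries a pendant node of $x$. In any run, at most $\mathcal Q+1$ of these events occur.

Let $f_x^\circ$ be $f_x$ with the pendant nodes of $x$ relabeled 2. The runs under $f_x$ and $f_x^\circ$ can be coupled to agree until one of these nodes is queried. So $\mathcal E_x$ has the same probability under both.

Let $f^\circ$ give label 1 only to the root and its pendant nodes. It differs from $f_x^\circ$ at $\ell$ nodes, so the likelihood ratio of the two noisy label vectors is at most $((1-p)/q)^\ell$. Averaging over the leaves,

$$1-\delta\le\frac1D\sum_x\mathbb P_{f_x}(\mathcal E_x)\le\Big(\frac{1-p}{qd}\Big)^{\ell}\sum_x\mathbb P_{f^\circ}(\mathcal E_x)\le\mathrm e^{-\ell}(\mathcal Q+1).$$

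Rearranging gives the theorem. ∎
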